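# Sharp Thresholds for Learning Overlapping Sparse Group Models Through Boolean Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Boolean relaxation of a sparse group model recovers the true support. We give a necessary and sufficient condition for exactness that allows the groups to overlap arbitrarily. For Gaussian designs, we use it to find the critical sample size, leading constant included, for arbitrary groups and coefficients. Above this size a suitable ridge parameter makes the relaxation exact. Below it, provided the active groups contain enough irrelevant features, all ridge parameters fail simultaneously. For the first random ensemble of Wang et al. (2023), the threshold has a closed form and improves their sample size by at least a factor of order $\log d$. At noise level $\gamma\ge1$, its worst case is within a factor $1+\gamma^{-2}$ of the minimax sample size. We also show that overlap can raise the threshold by an unbounded factor.

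## 1 Introduction

In many regression problems the relevant features are few, and they fall into a few of many known groups. A common way to use both facts is to add sparsity-inducing norms to the loss. Another is to constrain the number $k$ of selected features and the number $h$ of selected groups, and then relax the resulting Boolean program. The second approach has the advantage that an integral solution of the relaxation certifies its own optimality.

Wang et al. (2023) developed this approach. Their Theorem 2.2 characterizes exactness for disjoint groups. Their Theorem 3.1 concerns a Gaussian design with $n$ samples, $d$ features, equal disjoint groups, coefficients $\pm1/\sqrt k$ and noise level $\gamma\ge1$. With ridge parameter $n^{1/2+\delta}$, it bounds the failure probability by
$$d\exp(-\Omega(n^{2\delta}/(\gamma^2k)))+d\exp(-\Omega(n^{1-2\delta})).$$
The two exponents multiply to $n/(\gamma^2k)$, so the bound is informative only when $n\gtrsim\gamma^2k\log^2d$. It shows no benefit from the groups, has no matching converse, and does not cover overlap.

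This paper resolves these three points. It makes the following **contributions**.

1) We characterize exactness for every system of groups and every finite convex loss, whether or not the budgets are used up (Theorem 2.1).

2) We prove a sharp threshold for arbitrary groups and coefficients (Theorem 3.1). The converse holds for all ridge parameters at once, so it covers data-driven tuning. The main step shows that the irrelevant features enter only through one partition function, however the groups overlap.

3) We evaluate the threshold. For the ensemble above with balanced groups of size $m$ and $\log (2k)=o(\log(hm))$, it is
$$(2+o(1))(1+\gamma^2)\Big(k\log(hm-k)+h\log\frac{d-k}{hm-k}\Big).$$
Corollary 3.3 gives the general formula, and Theorem 3.4 compares it with all estimators. Proposition 3.5 solves an overlapping ensemble that behaves quite differently.

### 1.1 Related Works

Pilanci et al. (2015) introduced the Boolean relaxation without groups. They state a sufficient sample size of order $(\gamma^2+\|w\|^2)w_{\min}^{-2}\log d$, with an unspecified constant. Dong (2016) and Cifuentes & Li (2026) study semidefinite relaxations of the ungrouped problem. Our type of result, and the step of conditioning on the relevant columns, go back to the Lasso threshold of Wainwright (2009).

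For $b$ disjoint groups of size $m$, the closest guarantees concern other methods. Cai et al. (2022) prove noiseless recovery by the sparse group Lasso from $O(k\log(ehm)+h\log(b/h))$ samples. Liu et al. (2025) give necessary and sufficient signal strengths for support recovery, attained by iterative hard thresholding. Both work up to constant factors, and neither treats overlap or exactness of the Boolean relaxation. Sharp constants for ungrouped Gaussian sequence models appear in Butucea et al. (2018).

Several of our tools adapt known ideas. Submodularity of the group count, and the norm in Lemma D.2, are used by Bach (2010) and Obozinski & Bach (2012). The lower bound in that lemma is inspired by the perturb-and-MAP inequality of Hazan & Jaakkola (2012); see also Shpakova & Bach (2016). Lemma D.5 uses the Maurey–Pisier rotation argument (Pisier, 1986).

## 2 Boolean Relaxation with Overlapping Groups

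Section 2.1 recalls the model and its relaxation. Section 2.2 gives the condition for exactness.

### 2.1 The Sparse Group Model and Its Convex Program

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$ and columns $X_p$. Let $g_1,\dots,g_b$ be arbitrary sets covering $[d]$, and let $N(T)$ count the groups that meet $T$. For a finite convex loss $\ell(\cdot;y_i)$ and $\rho>0$, the model is
$$\min_w\Big\{\sum_i\ell(x_i^\top w;y_i)+\frac\rho2\|w\|^2:\ \|w\|_0\le k,\ N(\operatorname{supp}w)\le h\Big\}.$$
The relaxation of Wang et al. (2023) is
$$P_{\rm BR}=\min_{(u,z)\in\Omega}\ \max_{v\in\mathbb R^n}\ \mathcal L(u,v),\qquad \mathcal L(u,v)=-\frac1{2\rho}\sum_pu_p(X_p^\top v)^2-\sum_i\ell^*(v_i;y_i).$$
Here $\ell^*$ is the convex conjugate. The set $\Omega$ consists of all $(u,z)\in[0,1]^d\times[0,1]^b$ with $\sum_pu_p\le k$, $\sum_jz_j\le h$, and $u_p\le z_j$ whenever $p\in g_j$. Restricting to Boolean $(u,z)$ gives back the original problem.

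### 2.2 Conditions for Exactness

Fix a feasible support $S$. Let $J$ index the *active* groups, those that meet $S$. For $T\subseteq S$ or $T\subseteq S^c$, and multipliers $\lambda,\mu\ge0$, put
$$r(T)=|N(S\triangle T)-N(S)|,\qquad F(T)=\lambda|T|+\mu\,r(T).$$
Thus $r(T)$ counts the groups released by deleting $T$, or opened by adding it.

**Theorem 2.1.** *The point $(\mathbf 1_S,\mathbf 1_J)$ solves $P_{\rm BR}$ if and only if there are a maximizer $\hat v$ of $\mathcal L(\mathbf 1_S,\cdot)$ and $\lambda,\mu\ge0$, with $\lambda(k-|S|)=\mu(h-|J|)=0$, such that $a(T)=\sum_{p\in T}(X_p^\top\hat v)^2$ satisfies*
$$a(A)\ge F(A)\quad\text{for all }A\subseteq S,\qquad a(B)\le F(B)\quad\text{for all }B\subseteq S^c.\tag{1}$$
*If (1) is strict for all nonempty sets, then every solution has $u=\mathbf 1_S$.*

The proof is in Section A of the supplementary materials. For disjoint groups, (1) splits group by group and gives Theorem 2.2 of Wang et al. (2023), with ties allowed.

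**The special case of least-squares regression.** Here $\hat v=-v_\rho$, where
$$v_\rho=(I+\rho^{-1}X_SX_S^\top)^{-1}y,\qquad e_\rho=v_\rho/\|v_\rho\|.$$
Rescaling the multipliers, we use $a(T)=\|X_T^\top e_\rho\|^2$ for this loss.

## 3 Theoretical Guarantees on Ensembles of Random Instances

This section treats least squares. The design has i.i.d. $\mathcal N(0,1)$ entries, and $y=Xw+\gamma\omega$ with independent $\omega\sim\mathcal N(0,I_n)$ and $\gamma\ge0$. The vector $w$ is any unit vector with support $S$, and the budgets are $k=|S|$ and $h=N(S)$. The letters $c,C$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector. In asymptotic statements all parameters may vary, and $\sim$ means that the ratio tends to one.

### 3.1 Arbitrary Groups and Coefficients

Call $p\notin S$ *free* if every group containing it is active. Let $f$ be the number of free features. For $\lambda,t>0$, $\mu\ge0$ and $\theta\in(0,1)$, define
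$$Z_{\rm out}(\lambda,\mu)=\sum_{\emptyset\ne B\subseteq S^c}e^{-F(B)/2},\qquad \psi(t)=\mathbb E\min_{\emptyset\ne A\subseteq S}\frac{\|tw_A+\theta\xi_A\|}{\sqrt{F(A)}}.$$
The quadruple $(\lambda,\mu,t,\theta)$ is *admissible* if $Z_{\rm out}\le1$ and $\psi(t)\ge1$. The threshold is
$$n^*=\inf\{(1+\gamma^2/\theta^2)\,t^2:\ (\lambda,\mu,t,\theta)\text{ is admissible}\}.\tag{2}$$
The free singletons show that $Z_{\rm out}\le1$ forces $\lambda\ge2\log f$.

**Theorem 3.1 (Sharp threshold).** *Let the groups and $w$ be arbitrary, and let $\varepsilon\in(0,1]$.*

*(a) Let $(\lambda,\mu,t,\theta)$ be admissible, $n\ge(1+\varepsilon)(1+\gamma^2/\theta^2)t^2$ and $\rho=n\theta/(1-\theta)$. Then $(\mathbf 1_S,\mathbf 1_J)$ is the unique solution of $P_{\rm BR}$ with probability at least $1-Ce^{-c\varepsilon^2\lambda}$. In particular, if $f\ge1$ and $n\ge(1+\varepsilon)n^*$, some deterministic $\rho$ succeeds with probability at least $1-Cf^{-c\varepsilon^2}$.*

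*(b) Suppose that $\varepsilon$ is fixed, $n\le(1-\varepsilon)n^*$, and*
$$f\to\infty,\qquad\log k=o(\log^2f).\tag{3}$$
*Then, with probability tending to one, there is no $\rho>0$ for which $(\mathbf 1_S,\mathbf 1_J)$ solves $P_{\rm BR}$.*

The proof is in Section B. Condition (3) holds, for example, if $f\to\infty$ and $f\ge k^{0.01}$.

Part (a) needs no such condition. Let $w_{\min}=\min_{p\in S}|w_p|$, and choose
$$\mu=0,\qquad\theta=\tfrac12,\qquad\lambda=\frac{nw_{\min}^2}{32(1+\gamma^2)},\qquad t=\frac{2\sqrt\lambda}{w_{\min}}.$$
If $\lambda\ge2\log(2d)$, then $Z_{\rm out}\le e^{1/2}-1$ and $\psi(t)\ge2-\sqrt{2\log(2k)/\lambda}\ge1$. So for coefficients $\pm1/\sqrt k$ and $n\ge64(1+\gamma^2)k\log(2d)$, the choice $\rho=n$ fails with probability at most $C\exp(-cn/((1+\gamma^2)k))$. This already saves a factor $\log d$ over the whole range of Theorem 3.1 of Wang et al. (2023).

The expectation $\psi$ can often be replaced by a finite sum. A *trace* is a nonempty set $g_j\cap S$. A *block* is a singleton of $S$, or the union of a family of traces whose intersection graph is connected. Let $\Delta$ be the largest number of traces meeting a given trace, itself included. Put
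$$Z_{\rm in}(t)=\sum_{\text{blocks }A}\exp\Big(-\frac{(t\|w_A\|-\sqrt{F(A)})_+^2}{2\theta^2}\Big).$$
Define $n^\circ$ as in (2), with $Z_{\rm in}(t)<1$ in place of $\psi(t)\ge1$.

**Proposition 3.2.** *If $f\to\infty$, then $(\frac14-o(1))n^\circ\le n^*\le(1+o(1))n^\circ$. If also $\log\min\{\Delta,k\}=o(\log f)$, then $n^*\sim n^\circ$.*

The last hypothesis places no restriction on how the inactive groups overlap. This proposition and the remaining results of this section are proved in Section C.

### 3.2 Random Ensemble I

In the first ensemble of Wang et al. (2023), the groups are disjoint and of size $m=d/b$, and the nonzero coefficients are $\pm1/\sqrt k$. Hence $f=hm-k$. Let $h_s$ count the groups with exactly $s\ge1$ relevant features, and put
$$\Lambda(\theta)=\max\Bigg\{\sqrt{\log f}+\theta\sqrt{\log k},\ \max_{s:\,h_s>0}\Bigg[\sqrt{\log f+\frac1s\log\frac{d-k}f}+\theta\sqrt{\frac{\log h_s}s}\Bigg]\Bigg\}.$$

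**Corollary 3.3.** *If $f\to\infty$, then*
$$n^*\sim2k\inf_{0<\theta<1}(1+\gamma^2/\theta^2)\Lambda(\theta)^2.$$

The first term of $\Lambda$ comes from exchanging one relevant feature for a free one. The second comes from exchanging a whole trace for $s-1$ free features and one feature from anywhere.

Suppose every active group has $k/h$ relevant features. If $\gamma=0$ or $\log k=o(\log f)$, the formula becomes
$$n^*\sim2(1+\gamma^2)\Big(k\log f+h\log\frac{d-k}f\Big).\tag{4}$$
So $\log d$ is paid once per active group, not once per feature.

We next compare with all estimators. Let $\mathcal W$ be the set of vectors with $k$ nonzero entries $\pm1/\sqrt k$ that meet exactly $h$ groups. Put
$$L=\max\{\sqrt{\log f}+\sqrt{\log k},\ \sqrt{\log d}+\sqrt{\log h}\}.$$

**Theorem 3.4.** *Let $2\le h\le b/2$, $2h\le k\le hm/2$, $k\to\infty$ and $\gamma\ge1$. Fix $\varepsilon\in(0,1)$.*

*(a) If $n\ge2(1+\varepsilon)(1+\gamma^2)kL^2$, then $P_{\rm BR}$ recovers the support with probability tending to one, uniformly over $\mathcal W$. The ratio $\rho/n$ depends only on $\varepsilon$.*

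*(b) If $n\le2(1-\varepsilon)\gamma^2kL^2$, then the worst-case success probability over $\mathcal W$ of every support estimator tends to zero.*

The relaxation is therefore within a factor two of minimax, and it attains the minimax constant when $\gamma\to\infty$.

### 3.3 An Ensemble with Overlapping Groups

Let the features be the $d=\binom b2$ edges of a complete graph, and let $g_j$ consist of the edges at vertex $j$. Let $S$ be an $s$-regular graph on $h$ vertices, so that $k=hs/2$. The coefficients are again $\pm1/\sqrt k$.

**Proposition 3.5.** *If $h\to\infty$, $1\le s\le h/2$ and $\log h=o(\log b)$, then (3) holds and*
$$n^*\sim(1+\gamma^2)(1+1/s)\,k\log d.$$

When $s\to\infty$, this exceeds (4) by an unbounded factor, although each feature lies in only two groups. The obstruction is a large set $B$ spread over many groups. This is why $Z_{\rm out}$ must include sets of all sizes.

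## 4 Conclusion

We have characterized exactness of the Boolean relaxation for arbitrary groups and found its sharp recovery threshold under independent Gaussian features. The converse assumes (3), which excludes supports that fill their groups. We have not treated correlated designs, including the second ensemble of Wang et al. (2023).

# Supplementary Materials

We write w.h.p. for "with probability tending to one". The notation $O_\infty(x)$ denotes a vector with maximum norm at most $Cx$. We associate with each $\rho>0$ the quantities
$$\theta=\frac\rho{n+\rho},\qquad\sigma=\sqrt{\theta^2+\gamma^2},\qquad t_\theta=\frac{\theta\sqrt n}\sigma,$$
so that $n=(1+\gamma^2/\theta^2)t_\theta^2$. We use four standard facts.

- A $1$-Lipschitz function of $\xi$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. The same holds for the lower tail and for the median.
- For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001).
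- For $n,k\ge2$, the ratio $\operatorname{cond}$ of the extreme nonzero singular values of such a matrix satisfies $\mathbb E\log\operatorname{cond}\le\log\frac{\max\{n,k\}}{|n-k|+1}+3$ (Chen & Dongarra, 2005). Hence $\mathbb E\log\operatorname{cond}\le\log k+3$ for all $n,k\ge1$.
- If $U$ is uniform on the unit sphere of a $q$-dimensional subspace and $\|e\|\le1$, then $\Pr[|e^\top U|>x]\le2e^{-qx^2/2}$.

## A Proof of Theorem 2.1

The function $\mathcal L$ is affine in $u$, and concave and upper semicontinuous in $v$. The set $\Omega$ is compact and convex. Since $\ell$ is finite, $\ell^*$ is coercive. The minimax theorem therefore applies, and both optima are attained. So $(\mathbf 1_S,\mathbf 1_J)$ is optimal exactly when it maximizes $\sum_pa(\{p\})u_p$ over $\Omega$ for some maximizer $\hat v$ of $\mathcal L(\mathbf 1_S,\cdot)$.

Dualize the two budgets of this linear program. Optimality means that, for some $\lambda,\mu\ge0$ satisfying complementary slackness, the point maximizes
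$$\sum_p(a(\{p\})-\lambda)u_p-\mu\sum_jz_j\tag{5}$$
subject to $0\le u_p\le z_j\le1$ for $p\in g_j$.

Each such $(u,z)$ is the average over $x\in(0,1)$ of the feasible Boolean points $(\mathbf 1[u>x],\mathbf 1[z>x])$. Hence the condition says that $S$ maximizes
$$V(T)=a(T)-\lambda|T|-\mu N(T).$$
The inequalities (1) say that $V(S\setminus A)\le V(S)$ and $V(S\cup B)\le V(S)$, so they are necessary. They are sufficient because $N$ is submodular, which gives
$$V(T)\le V(T\cap S)+V(T\cup S)-V(S).$$

If (1) is strict, then $S$ is the only maximizer of $V$. Any solution of $P_{\rm BR}$ forms a saddle point with $\hat v$, and thus maximizes (5). Almost all level sets of its $u$ then equal $S$, so $u=\mathbf 1_S$. ∎

## B Proof of Theorem 3.1

### B.1 Exactness Above the Threshold

Put $x=c_1\varepsilon\sqrt\lambda$ for a small absolute constant $c_1$. By enlarging $C$ in the statement, we may assume that $x\ge1$ and that $\lambda$ exceeds a large absolute constant.

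*We first bound $t$ from below.* Admissibility gives $\mathbb E\min_{p\in S}|tw_p+\theta\xi_p|\ge\sqrt\lambda$. Apply Lemma D.3(ii) to the singletons, each with price $\lambda/4$. Its conclusion fails, so
$$\sum_{p\in S}\exp\big(-(t|w_p|-\sqrt\lambda/2)_+^2/(2\theta^2)\big)<1.$$
Thus $t|w_p|>\sqrt\lambda/2$ for all $p\in S$, and $\sum_{p\in S}e^{-t^2w_p^2/(2\theta^2)}<1$. Using Jensen's inequality on the last sum, we get
$$t^2\ge k\lambda/4,\qquad t^2\ge2\theta^2k\log k.$$

*We next treat the relevant features.* Since $n\ge(1+\gamma^2)t^2$, the quantities in Lemma D.1 satisfy
$$\delta\le(\sqrt k+x)/t\le4c_1\varepsilon,\qquad\theta\delta M\le Cx.$$
Also $t_\theta\ge t\sqrt{1+\varepsilon}$, so Lemma D.4 gives $\psi(t_\theta)\ge\sqrt{1+\varepsilon}\,(1-\lambda^{-1/2})$. The minimum defining $\psi$ is $\theta/\sqrt\lambda$-Lipschitz in $\xi$. A perturbation $O_\infty(x)$ changes each ratio in that minimum by at most $Cx/\sqrt\lambda$. By concentration and Lemma D.1, with probability at least $1-Ce^{-cx^2}$,
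$$\sqrt{a(A)/F(A)}\ge\sqrt{1+\varepsilon}-Cc_1\varepsilon>1+\varepsilon/5\qquad(\emptyset\ne A\subseteq S).$$

*We finally treat the irrelevant features.* The vector $e_\rho$ is independent of $X_{S^c}$, so $X_{S^c}^\top e_\rho$ is standard Gaussian. By Lemma D.2(i), with probability at least $1-e^{-x^2/2}$,
$$\sqrt{a(B)/F(B)}\le1+2c_1\varepsilon<1+\varepsilon/5\qquad(\emptyset\ne B\subseteq S^c).$$

So (1) holds strictly with multipliers $(1+\varepsilon/5)^2(\lambda,\mu)$. Theorem 2.1 gives $u=\mathbf 1_S$, and $|J|=h$ then forces $z=\mathbf 1_J$. The last claim of (a) follows by using $\varepsilon/2$ and a nearly optimal quadruple. ∎

### B.2 Failure Below the Threshold

We may assume $\varepsilon<1$. Passing to subsequences, it suffices to treat the two cases below.

**Case 1: $n\le\frac14(1+\gamma^2)k\log f$.** Condition (1) implies $a(\{p\})\le\lambda\le a(S)/k$ for every free $p$.

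Now $a(S)$ is the Rayleigh quotient of $X_SX_S^\top$ at $v_\rho$. Passing from $y$ to $v_\rho$ reweights the eigenvalues by a decreasing function. Hence $a(S)\le\|X_S^\top y\|^2/\|y\|^2$ for every $\rho$.

Given $y$, the vector $X_S^\top y/\|y\|$ is Gaussian with mean $\|y\|w_S/(1+\gamma^2)$ and covariance at most $I$. Its norm is at most $\sqrt{n/(1+\gamma^2)}+O_P(\sqrt k)$, which is below $\sqrt{k\log f}$ w.h.p. So optimality at $\rho$ requires $D_\rho=0$, where $D_\rho$ is the Euclidean distance from $(X_p^\top e_\rho)_{p\text{ free}}$ to the cube $[-\sqrt{\log f},\sqrt{\log f}]^f$.

At $\rho=1$, the number of coordinates above $\sqrt{\log f}+1$ is binomial with mean $f^{1/2-o(1)}$. Thus $D_1\ge f^{1/6}$ w.h.p. By Lemma D.5, the condition number bound and (3),
$$\sup_\rho|D_\rho-D_1|=O_P(\log(2k))=o_P(f^{1/6}).$$
So w.h.p. $D_\rho>0$ for all $\rho$.

**Case 2: $n>\frac14(1+\gamma^2)k\log f$.** Put $\alpha=\sqrt{1-\varepsilon/2}$ and $\eta=(1-\alpha)/4$. Define $\lambda_0$ by $(1+e^{-\lambda_0/2})^f=2$, so that $\lambda_0\ge2\log f$. For $j\ge1$, let
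$$\lambda_j=\lambda_0+j,\qquad\mu_j=\min\{\mu\ge0:Z_{\rm out}(\lambda_j,\mu)\le1\}.$$
The minimum exists because $Z_{\rm out}(\lambda_j,\mu)\to(1+e^{-\lambda_j/2})^f-1<1$ as $\mu\to\infty$. If $\mu_j>0$, then $Z_{\rm out}(\lambda_j,\mu_j)=1$. Write $F_j$ for $F$ with multipliers $(\lambda_j,\mu_j)$.

*Step 1: the irrelevant features force large multipliers.* W.h.p. $\operatorname{cond}(X_S)\le2$. Condition on such a pair $(X_S,y)$. We apply Lemma D.2(ii) at $\rho=1$, and Lemma D.5 to the $1$-Lipschitz function $\sqrt{\lambda_j}\,\Phi$. Each of the following statements then fails with probability at most $Ce^{-c\eta^2\lambda_j}$.

- For $j=0$: for every $\rho$, some nonempty set $B$ of free features has $a(B)\ge(1-\eta)^2\lambda_0|B|$.
- For $j\ge1$ with $\mu_j>0$: for every $\rho$, some nonempty $B\subseteq S^c$ has $a(B)\ge(1-\eta)^2F_j(B)$.

These probabilities sum to $o(1)$, so assume that all the statements hold.

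Suppose (1) holds at some $\rho$ with multipliers $(\lambda,\mu)$. The first statement gives $\lambda\ge(1-\eta)^2\lambda_0$. Let $j\ge1$ be least with $\lambda<(1-\eta)^2\lambda_j$. Then $\mu\ge(1-\eta)^2\mu_j$, by the second statement if $\mu_j>0$ and trivially otherwise. Moreover $\lambda\ge(1-\eta)^2(\lambda_j-1)\ge(1-2\eta)^2\lambda_j$ for large $f$. Therefore
$$\sqrt{a(A)/F_j(A)}\ge1-2\eta\qquad(\emptyset\ne A\subseteq S).\tag{6}$$

*Step 2: the relevant features violate (6).* Put $\nu=(\log f)^{-1/2}$ and $\theta_i=(1+\nu)^{-i}$ for $i\ge1$. Apply Lemma D.1 with $x=(\log f)^{1/4}$. Then $\delta\to0$, and (3) gives
$$\delta M+\nu M=O\big(1+\sqrt{\log k/\log f}\big)=o(\sqrt{\log f}).$$
Each $\theta\in(0,1)$ lies in some interval $[\theta_i,(1+\nu)\theta_i)$. On that interval $\theta/\sigma$ varies by a factor of at most $1+\nu$, and $\theta\xi'$ varies by $O_\infty(\nu M)$. Since $\theta/\sigma\le1$, we have w.h.p., uniformly in $\rho$,
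$$X_S^\top e_\rho=(1+o(1))\big(G_{\theta_i}+O_\infty(\delta M+\nu M)\big).\tag{7}$$

The quadruple $(\lambda_j,\mu_j,t_{\theta_i}/\alpha,\theta_i)$ has value $n/\alpha^2<n^*$ in (2), so it is not admissible. It satisfies $Z_{\rm out}\le1$, hence $\psi(t_{\theta_i}/\alpha)<1$. Lemma D.4 gives $\psi(t_{\theta_i})\le\alpha+\lambda_j^{-1/2}$. By concentration, for large $f$,
$$\Pr\Big[\min_A\frac{\|(G_{\theta_i})_A\|}{\sqrt{F_j(A)}}>\alpha+\eta\Big]\le e^{-\eta^2\lambda_j/(8\theta_i^2)}\le e^{-\eta^2(\lambda_0+j+i)/8}.$$
The last step uses $\theta_i^{-2}\ge1+i\nu$ and $\lambda_j\nu\ge1$.

The sum over $i,j\ge1$ is $o(1)$. Combine this with (7) and $F_j(A)\ge2|A|\log f$. W.h.p., for every $\rho$ and $j$, some $A$ has
$$\sqrt{a(A)/F_j(A)}\le\alpha+\eta+o(1)=1-3\eta+o(1).$$
This contradicts (6). ∎

## C Evaluation of the Threshold

### C.1 Proof of Proposition 3.2

For $A\subseteq S$, the number $r(A)$ counts the active groups whose traces lie in $A$. Take the unions of the connected components of those traces, together with the remaining singletons. This partitions $A$ into blocks over which $F$ is additive. The squared norm is also additive, so the minimum in $\psi$ is attained at a block.

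Fix a small $\eta>0$, put $t'=(1+\eta)t$, and recall that $\lambda\ge2\log f\to\infty$. If $Z_{\rm in}(t)<1$, Lemmas D.3(i) and D.4 give $\psi(t')\ge(1+\eta)(1-3/\sqrt\lambda)\ge1$. Thus $n^*\le(1+\eta)^2n^\circ$ eventually.

Conversely, let $\psi(t)\ge1$. Lemma D.4 gives $\psi(t')\ge1+\eta/2$. By Lemma D.3(ii), any family of blocks with $\log K=o(\log f)$ then contributes less than $1$ to $Z_{\rm in}(t')$.

A block of size $q\ge2$ containing $p$ is a connected union of at most $q$ traces. To see this, start from a trace containing $p$ and repeatedly add one that meets and enlarges the union. A walk around a spanning tree lists these traces in at most $2q$ steps, each with at most $\Delta$ choices. So the family of all blocks has $K\le\min\{\Delta^2,k\}$. This proves the second claim.

In general, use the family of singletons and the one-member families, all of which have $K=1$. They give
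$$t'\|w_A\|>\sqrt{F(A)}\quad\text{for every block }A,\qquad\sum_{p\in S}e^{-t'^2w_p^2/(2\theta^2)}\le e^{-\lambda/2}\le\tfrac12.$$
Therefore
$$Z_{\rm in}(2t')\le\sum_{\emptyset\ne A\subseteq S}e^{-t'^2\|w_A\|^2/(2\theta^2)}\le e^{1/2}-1<1.$$
Hence $n^\circ\le4(1+\eta)^2n^*$. ∎

### C.2 Proof of Corollary 3.3

Here $\Delta=1$, so it suffices to compute $n^\circ$. The blocks are the singletons and the traces. Write $t=\tau\sqrt k$.

Suppose $Z_{\rm out}\le1$. Its singleton terms give $\lambda\ge2\log f$ and $\lambda+\mu\ge2\log(d-k)$. If also $Z_{\rm in}(t)<1$, then the $k$ singletons and the $h_s$ traces of size $s$ give
$$\tau\ge\sqrt\lambda+\theta\sqrt{2\log k},\qquad\tau\sqrt s\ge\sqrt{s\lambda+\mu}+\theta\sqrt{2\log h_s}.$$
Since $s\lambda+\mu=(s-1)\lambda+(\lambda+\mu)$, we obtain $\tau\ge\sqrt2\Lambda(\theta)$.

For the reverse bound, put $\beta=1/(4f)$, $\lambda=2\log(4f)$ and $\mu=2\log\frac{d-k}f+2m\beta$. Using $(1+\beta)^m-1\le m\beta e^{m\beta}$, we get
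$$1+Z_{\rm out}=(1+\beta)^f\big[1+e^{-\mu/2}((1+\beta)^m-1)\big]^{b-h}\le e^{1/2}.$$
If $h_s>0$, then $m\le s+f$, so $2m\beta\le s$. A trace of size $s$ therefore has $F\le2s\log f+2\log\frac{d-k}f+4s$. Any other singleton has $F\le2\log f+4$.

Take $\tau=\sqrt2\Lambda(\theta)+5$. The traces of size $s$ then contribute at most $e^{-9s/2}$ to $Z_{\rm in}$, and the other singletons contribute at most $e^{-9/2}$. So $Z_{\rm in}<1$. Since $\Lambda(\theta)\ge\sqrt{\log f}\to\infty$, the two bounds on $\tau$ are asymptotically equal, uniformly in $\theta$. ∎

### C.3 Proof of Theorem 3.4

(a) We have $f\ge k\to\infty$, and $\Lambda(\theta)\le L$ for every $w\in\mathcal W$. Sections C.1 and C.2 give an admissible quadruple with $t\le(1+o(1))\sqrt{2k}\,L$ for each $\theta$, uniformly in $w$. Fix $\theta$ close enough to $1$ in terms of $\varepsilon$, and apply Theorem 3.1(a).

(b) An estimator can discard samples, so take $n=\lfloor2(1-\varepsilon)\gamma^2kL^2\rfloor$. We use positive coefficients and one of two uniform priors on supports.

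- If the first term attains $L$, fix $h$ groups and one feature in each. Choose the other $k-h\ge k/2$ features uniformly within these groups. Any of them can be exchanged for any of the $f$ free features.
- Otherwise, put $h'=\lfloor h/2\rfloor$ and fix $k-h'$ features that meet exactly $h-h'$ groups. Choose $h'$ more features uniformly from distinct other groups. Any of these can be exchanged for any of the $(b-h)m\ge d/2$ features in inactive groups.

These exchanges stay within the prior. Maximum likelihood maximizes the average success probability under a uniform prior. So it suffices to show that some exchange increases the likelihood w.h.p.

The variables $\xi_p=X_p^\top\omega/\|\omega\|$ are i.i.d. standard Gaussian. Let $p$ minimize $\xi$ over the removable features, and let $p'$ maximize it over the insertable ones. Then $D=\xi_{p'}-\xi_p=\sqrt2L+O_P(1)$. The exchange increases the likelihood exactly when
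$$2\gamma\sqrt k\,\|\omega\|D>\|X_{p'}-X_p\|^2.$$
The left side is $(2+o_P(1))n/\sqrt{1-\varepsilon}$. The components of the columns orthogonal to $\omega$ are independent of the choice of $p,p'$. So the right side is $D^2+2\chi^2_{n-1}=(2+o_P(1))n$. ∎

### C.4 Proof of Proposition 3.5

We have $f\ge h(h-2)/4$ and $k\le h^2/4$, which gives (3). For $A\subseteq S$ we have $r(A)\le2|A|/s$, with equality at $A=S$. Writing $t=\tau\sqrt k$, it follows that
$$\frac{\tau-\sqrt{2\log(2k)}}{\sqrt{\lambda+2\mu/s}}\le\psi(t)\le\frac{\tau+1}{\sqrt{\lambda+2\mu/s}}.$$
Since $\log(2k)=o(\log b)$ and $\log d\sim2\log b$, it suffices to prove
$$\inf\{\lambda+2\mu/s:Z_{\rm out}\le1\}\sim2(1+1/s)\log b.$$

*Upper bound.* Take $e^{-\lambda/2}=1/(4bh^2)$ and $\mu=\log b+7$. Sets with $r(B)=0$ contribute at most $e^{1/8}-1$ to $Z_{\rm out}$.

Now fix $q\ge1$ inactive vertices. A set $B$ that opens exactly these has at least $q/2$ edges, chosen from at most $(q+h)^2/2\le2q^2h^2$ edges. Summing over such $B$,
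$$\sum_Be^{-\lambda|B|/2}\le(q/b)^{q/2}\Big(1+\frac1{4qh^2}\Big)^{2q^2h^2}\le(eq/b)^{q/2}.$$
Multiplying by $\binom bqe^{-\mu q/2}$ gives at most $e^{-2q}$. Hence $Z_{\rm out}<1$.

*Lower bound.* Let $Z_{\rm out}\le1$. We may assume $\lambda+2\mu/s\le4\log b$, so that $\mu\le b^{o(1)}$. Since $r(B)\le b$,
$$2\ge e^{-\mu b/2}(1+e^{-\lambda/2})^{d-k}.$$
This gives $e^{-\lambda/2}\le b^{-1+o(1)}$, that is, $\lambda\ge(2-o(1))\log b$. Single edges between inactive vertices give $\lambda+2\mu\ge2\log\binom{b-h}2$. The identity $\lambda+2\mu/s=(1-1/s)\lambda+(\lambda+2\mu)/s$ completes the proof. ∎

## D Technical Lemmas

In this section we identify $w$ with $w_S$.

**Lemma D.1.** *Let $x\ge1$, $M=\sqrt{\log k}+x$ and $\delta=(\sqrt k+x)\sqrt{(1+\gamma^2)/n}\le c$. On an enlarged probability space there are independent standard Gaussian vectors $\xi',\xi''\in\mathbb R^S$ with the following property. With probability at least $1-Ce^{-cx^2}$, we have $\|\xi'\|_\infty\le CM$ and, for all $\rho>0$,*
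$$X_S^\top e_\rho=(1+O(\delta))\big(G_\theta+O_\infty(\theta\delta M)\big),\qquad G_\theta=\frac\theta\sigma\big(\sqrt n\,w+\theta\xi'+\gamma\xi''\big).$$
*For each $\theta$, the vector $G_\theta$ has the law of $t_\theta w+\theta\xi$.*

*Proof.* Put
$$Y=X_S,\quad P=I-ww^\top,\quad R=Y^\top Y/n-I,\quad Q=[Yw,\ \omega],\quad W=Y^\top Q-n[w,\ 0].$$
Let $\kappa=(\theta,\gamma)^\top$ and $\zeta=W\kappa$. Since $n\theta=(1-\theta)\rho$, the ridge estimate on $S$ is
$$\hat w=(Y^\top Y+\rho I)^{-1}Y^\top y=(1-\theta)w+(Y^\top Y+\rho I)^{-1}\zeta.$$
From $v_\rho=y-Y\hat w$ and $Y^\top v_\rho=\rho\hat w$ we obtain
$$v_\rho=Q\kappa-Y(Y^\top Y+\rho I)^{-1}\zeta,\qquad Y^\top v_\rho=\theta\big[nw+(I+(1-\theta)R)^{-1}\zeta\big].\tag{8}$$

Let $\tilde\omega$ be a fresh standard Gaussian vector in $\mathbb R^n$. The matrix $\tilde Y=YP+\tilde\omega w^\top$ is standard Gaussian and independent of $Q$. So $\Xi=[\xi',\xi'']=\tilde Y^\top Q(Q^\top Q)^{-1/2}$ is standard Gaussian. Moreover,
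$$W=\Xi(Q^\top Q)^{1/2}+w\beta^\top,\qquad\beta=Q^\top(Yw-\tilde\omega)-(n,0)^\top.\tag{9}$$

Apply the singular value bound to $Y$ and to $[Yw,\omega,\tilde\omega]$, and Gaussian tail bounds to $\Xi$. With probability at least $1-Ce^{-cx^2}$, we have
$$\|R\|\le3\delta,\qquad\|(Q^\top Q/n)^{1/2}-I\|\le C\delta,\qquad\|\beta\|\le Cx\sqrt n,$$
and the columns of $\Xi$ are $O_\infty(M)$ with Euclidean norm at most $\sqrt k+x$. The two columns $W_l$ of $W$ then have norm at most $C\sqrt n(\sqrt k+x)$.

Let $O$ be an orthogonal matrix with $Ow=w$. Replacing $Y$ by $YO$ preserves its law, fixes $Q$, and sends $R^iW_l$ to $O^\top R^iW_l$. So the law of $PR^iW_l$ is rotation invariant in $w^\perp$. Use the sphere bound, with a union bound over the coordinates, $i\ge1$ and $l\in\{1,2\}$. With probability at least $1-Ce^{-x^2}$,
$$\|PR^iW_l\|_\infty\le C\|R^iW_l\|\min\Big\{1,\sqrt{(\log k+ix^2)/k}\Big\}\quad\text{for all }i,l.$$
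On the previous event, the right side is at most $C(3\delta)^i\sqrt{in}\,M$.

Now expand the inverse in (8) as $I+\sum_{i\ge1}(\theta-1)^iR^i$, and use (9). The terms with $i\ge1$ contribute $O_\infty(\sigma\sqrt n\,\delta M)$ in $w^\perp$. Their component along $w$, together with $\beta^\top\kappa$, has size at most $C\sigma\sqrt n(\sqrt k+x)\le Cn\delta$. Therefore
$$Y^\top v_\rho=\theta\sqrt n\big[(1+O(\delta))\sqrt n\,w+\Xi\kappa+O_\infty(\sigma\delta M)\big].$$
The factor $1+O(\delta)$ can be moved outside the bracket, because $\Xi\kappa=O_\infty(\sigma M)$.

Finally, $\|Q\kappa\|=(1+O(\delta))\sigma\sqrt n$, and (8) gives $\|v_\rho-Q\kappa\|\le C\|\zeta\|/\sqrt n\le C\delta\sigma\sqrt n$. Dividing by $\|v_\rho\|$ proves the claim. None of the events above depends on $\rho$. ∎

In the next two lemmas, $\mathcal A$ is a finite nonempty family of nonempty sets. The *price* $F$ is any function on $\mathcal A$ with $F(A)\ge\lambda|A|$, where $\lambda>0$.

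**Lemma D.2.** *Let $Z=\sum_{B\in\mathcal A}e^{-F(B)/2}$, $\Phi(\xi)=\max_{B\in\mathcal A}\|\xi_B\|/\sqrt{F(B)}$ and $x\ge0$.*

*(i) If $Z\le1$, then $\Pr[\Phi>1+(1+x)/\sqrt\lambda]\le e^{-x^2/2}$.*

*(ii) If $Z\ge1$, then $\Pr[\Phi<1-(4+x)/\sqrt\lambda]\le e^{-x^2/2}$.*

*Proof.* For (i), sum the bounds $\Pr[\|\xi_B\|>\sqrt{|B|}+\sqrt{F(B)}+x]\le e^{-F(B)/2-x^2/2}$.

For (ii), we use $\xi$ to sample a set from the distribution $\pi(B)=e^{-F(B)/2}/Z$. Let $\varphi$ be the standard normal density, and put $U_i=2\int_{|\xi_i|}^\infty\varphi$. The $U_i$ are independent and uniform on $(0,1)$.

Visit the coordinates in order. Let $p_i$ be the conditional probability under $\pi$ that $i\in B$, given the earlier decisions. Include $i$ when $U_i\le p_i$. The resulting set $B$ has law $\pi$, and
$$\pi(B)=\prod_{i\in B}p_i\prod_{i\notin B}(1-p_i).$$

Since $p/2+\sqrt{1-p}\le1$ on $[0,1]$, successive conditioning gives
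$$\mathbb E\Big[2^{-|B|}\prod_{i\notin B}(1-p_i)^{-1/2}\Big]\le1.$$
By Markov's inequality, $\prod_{i\notin B}(1-p_i)\ge4^{-|B|-1}\ge16^{-|B|}$ with probability at least $1/2$. On that event,
$$\prod_{i\in B}2\varphi(|\xi_i|+1)\le\prod_{i\in B}U_i\le\prod_{i\in B}p_i\le16^{|B|}e^{-F(B)/2}.$$
Taking logarithms gives $\sum_{i\in B}(|\xi_i|+1)^2\ge F(B)-9|B|$. Hence $\sqrt{F(B)}\le\|\xi_B\|+4\sqrt{|B|}$.

So the median of $\Phi$ is at least $1-4/\sqrt\lambda$. As $\Phi$ is $\lambda^{-1/2}$-Lipschitz, (ii) follows. ∎

**Lemma D.3.** *Let the members of $\mathcal A$ be subsets of $S$, and let $\theta\in(0,1)$. Put*
$$x_A=\frac{(t\|w_A\|-\sqrt{F(A)})_+}\theta,\qquad Z=\sum_{A\in\mathcal A}e^{-x_A^2/2},\qquad\Psi=\min_{A\in\mathcal A}\frac{\|tw_A+\theta\xi_A\|}{\sqrt{F(A)}}.$$

*(i) If $Z<1$, then $\mathbb E\Psi\ge1-2/\sqrt\lambda$.*

*(ii) Let $K\ge1$, and suppose that for every $q$ each element lies in at most $K^q$ members of size $q$. If $Z\ge1$, then $\mathbb E\Psi\le1+C\sqrt{\log(4K)/\lambda}$.*

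*Proof.* Write $\xi_A=-H_Aw_A/\|w_A\|+\xi_A^\perp$, where $\xi_A^\perp\perp w_A$ and $H_A$ is standard Gaussian.

(i) Every $x_A$ is positive, so $\|tw_A+\theta\xi_A\|\ge\sqrt{F(A)}+\theta(x_A-H_A)$. A union bound gives $\Pr[\Psi<1-x/\sqrt\lambda]\le e^{-x^2/2}$. Integrating over $x\ge0$ proves the claim.

(ii) For some $q$, the members of size $q$ contribute at least $2^{-q}$ to $Z$. Each meets at most $qK^q\le(2K)^q$ of them, itself included. Greedy colouring therefore yields a pairwise disjoint subfamily $\mathcal A'$ that contributes at least $(4K)^{-q}$.

Put $u=1+\sqrt{2q\log(4K)}$. For $A\in\mathcal A'$, consider the independent events
$$E_A=\big\{0\le H_A-(x_A-u)_+\le1,\ \ \|\xi_A^\perp\|^2\le2q\big\}.$$
On $E_A$ we have $|H_A-x_A|\le u$. Also $0\le t\|w_A\|-\theta x_A\le\sqrt{F(A)}$. So on $E_A$,
$$\|tw_A+\theta\xi_A\|\le\sqrt{F(A)}+u+\sqrt{2q},$$
which gives $\Psi\le1+C\sqrt{\log(4K)/\lambda}$.

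We have $\Pr[E_A]\ge\frac12\varphi((x_A-u)_++1)$. If some $A\in\mathcal A'$ has $x_A\le u$, this exceeds $0.1$. Otherwise $(x_A-u+1)^2\le x_A^2-(u-1)^2$ for all $A\in\mathcal A'$, so
$$\sum_{A\in\mathcal A'}\Pr[E_A]\ge\frac{(4K)^q}{2\sqrt{2\pi}}\sum_{A\in\mathcal A'}e^{-x_A^2/2}\ge\frac1{2\sqrt{2\pi}}.$$
In both cases some $E_A$ occurs with probability at least $0.1$. Concentration of the $\lambda^{-1/2}$-Lipschitz function $\Psi$ now bounds its mean. ∎

**Lemma D.4.** *For $0<\alpha\le1$, we have $\psi(\alpha t)\le\alpha\psi(t)+\lambda^{-1/2}$.*

*Proof.* Write $\xi=\alpha\xi^1+\sqrt{1-\alpha^2}\,\xi^2$ with independent standard Gaussian vectors $\xi^1,\xi^2$. Let $A$ attain the minimum for $tw+\theta\xi^1$. Then
$$\|\alpha tw_A+\theta\xi_A\|\le\alpha\|tw_A+\theta\xi^1_A\|+\|\xi_A^2\|.$$
Given $\xi^1$, the last term has mean at most $\sqrt{|A|}\le\sqrt{F(A)/\lambda}$. Divide by $\sqrt{F(A)}$ and take expectations. ∎

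**Lemma D.5.** *Let $\phi$ be $1$-Lipschitz, and put $\Gamma=\pi/2+\log\operatorname{cond}(X_S)$. Given $(X_S,y)$,*
$$\Pr\Big[\sup_{\rho>0}|\phi(X_{S^c}^\top e_\rho)-\phi(X_{S^c}^\top e_1)|>x\Big]\le\sqrt2\,e^{-x^2/(4\Gamma^2)},$$
*where $e_1$ is $e_\rho$ at $\rho=1$.*

*Proof.* We first show that the curve $\rho\mapsto e_\rho$ has length at most $\Gamma$. Write $y=y_0+y_1$, where $y_1$ is the projection on the range of $X_S$ and is nonzero almost surely. Put $H_\rho=(\rho I+X_SX_S^\top)^{-1}$ and $\bar e_\rho=H_\rho y_1/\|H_\rho y_1\|$. Then
$$\bar e_\rho'=-(I-\bar e_\rho\bar e_\rho^\top)H_\rho\bar e_\rho.$$
Subtracting a multiple of $I$ from $H_\rho$ does not change this expression. With $s_{\min},s_{\max}$ the extreme nonzero singular values of $X_S$, it follows that
$$\|\bar e_\rho'\|\le\frac12\Big(\frac1{\rho+s_{\min}^2}-\frac1{\rho+s_{\max}^2}\Big).$$
The right side integrates to $\log\operatorname{cond}(X_S)$. Next, $v_\rho=y_0+\|\rho H_\rho y_1\|\,\bar e_\rho$, and the coefficient of $\bar e_\rho$ increases with $\rho$. If $y_0\ne0$, the angle between $v_\rho$ and $y_0$ is therefore monotone. It adds at most $\pi/2$ to the length.

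By mollification, we may assume that $\phi$ is smooth. Since $e_\rho'\perp e_\rho$, the vectors $X_{S^c}^\top e_\rho'$ and $X_{S^c}^\top e_\rho$ are independent. So the derivative of $\phi(X_{S^c}^\top e_\rho)$ equals $\|e_\rho'\|T_\rho$, where, given $X_{S^c}^\top e_\rho$, the variable $T_\rho$ is centered Gaussian with variance at most one. In particular $\mathbb Ee^{T_\rho^2/4}\le\sqrt2$.

The supremum in the statement is at most $V=\int_0^\infty|T_\rho|\,\|e_\rho'\|\,d\rho$. Jensen's inequality for normalized arc length gives $\mathbb Ee^{V^2/(4\Gamma^2)}\le\sqrt2$. Markov's inequality completes the proof. ∎
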